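\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ext}{\operatorname{Ext}}
\newcommand{\im}{\operatorname{im}}

\title[Backtracking GD without a Lipschitz gradient]{Avoidance of saddle points for the continuous version of Backtracking Gradient Descent, without a Lipschitz gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Truong showed that if $f:\R^k\to\R$ has a locally Lipschitz gradient, then there is a smooth learning rate satisfying Armijo's condition for which Gradient Descent almost never converges to a generalised saddle point. We remove the Lipschitz assumption.

{\bf Theorem.} Let $f:\R^k\to\R$ be {\bf any} $C^1$ function. There is a bounded smooth function $h\geq 0$ for which the process $x_{n+1}=x_n-h(x_n)\nabla f(x_n)$ has the following properties.

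(i) Armijo's condition holds at every step.

(ii) Every cluster point is a critical point.

(iii) For almost every $x_0$, the process does not converge to a generalised saddle point near which $f$ is $C^\infty$.

(iv) If $k\leq 3$, or if $\nabla f$ is approximately differentiable almost everywhere, then $C^2$ suffices in (iii).

This contains Truong's theorem, and the analogue of (iii) for the gradient flow is false. We prove the same conclusions for an explicit randomised line search. We also show that what remains is a Kakeya problem. The Kakeya maximal conjecture implies that $C^2$ always suffices in (iii). Conversely, if some finite $C^r$ always suffices, then all Kakeya sets have full upper Minkowski dimension.
\end{abstract}
\maketitle

\section{Introduction}
This paper asks how regular a cost function must be for Gradient Descent (GD) to avoid its saddle points. We first recall the methods concerned and then state the results. Earlier work is reviewed in the Appendix.

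\subsection{Gradient descent methods}
Throughout, $f:\R^k\to\R$ is a $C^1$ function, and $\delta_0>0$ and $0<\alpha<1$ are fixed. A GD method produces a sequence $x_{n+1}=x_n-t_n\nabla f(x_n)$. A learning rate $t\geq0$ satisfies Armijo's condition at $x$ if
\begin{equation}\label{Armijo}
f(x-t\nabla f(x))-f(x)\leq-\alpha t\|\nabla f(x)\|^2 .
\end{equation}
Backtracking GD finds such a $t$ by shrinking a trial value repeatedly. In its continuous version, introduced by Truong \cite{truong}, one takes $t_n=h(x_n)$ for a smooth function $h$ such that $h(x)$ satisfies \eqref{Armijo} at every $x$.

\subsection{Saddle points and rough gradients}
A critical point $p$ is a {\bf generalised saddle point} if $f$ is $C^2$ near $p$ and $\nabla^2f(p)$ has a negative eigenvalue. It may be degenerate. We call it {\bf smooth} if $f$ is $C^\infty$ near $p$, and {\bf isolated} if it is isolated among the critical points. A null set is a set of Lebesgue measure $0$.

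The usual proof that GD avoids these points has two parts. First, a sequence converging to one of them must eventually lie on a local centre-stable manifold, which is null. Second, the iteration map has the Luzin $N^{-1}$ property: preimages of null sets are null. For the second part one assumes that $\nabla f$ is locally Lipschitz \cite{truong}, or that $f$ is $C^2$ \cite{lee,panageas,mb1,mb2}, on the whole space.

When $\nabla f$ is only continuous, the iteration map has no Jacobian with which to verify this property. Moreover, the gradient flow itself can then carry an open set to a non-degenerate smooth saddle point (Example 1 in Subsection \ref{Examples}). Nevertheless, we will see that suitable discrete steps avoid such points.

\subsection{The main results}
Two conditions appear in the last part of the main theorem. The first concerns $f$.

\smallskip
{\bf (L)} Up to a null set, $\R^k$ is a countable union of sets on each of which $\nabla f$ is Lipschitz.
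\smallskip

This holds if $\nabla f$ is approximately differentiable almost everywhere \cite[3.1.8]{federer}. In particular it holds if $\nabla f$ is locally Lipschitz on an open set of full measure, or is locally of bounded variation.

The second concerns only the dimension. A $\rho$-tube is the $\rho$-neighbourhood of a unit segment, and $|\cdot|$ denotes volume.

\smallskip
{\bf (K$_k$)} For each $\epsilon>0$ there is $K$ such that the following holds for all small $\rho$. If $\mathbb T$ is a set of $\rho$-tubes in the unit ball of $\R^k$ with $\rho$-separated directions, and $Y(T)\subset T$ are measurable with $|Y(T)|\geq\lambda|T|$, then
\[
\Big|\bigcup_{T\in\mathbb T}Y(T)\Big|\geq\rho^\epsilon\lambda^K\sum_{T\in\mathbb T}|T| .
\]

This is trivial for $k=1$. It is a theorem of C\'ordoba \cite{cordoba} for $k=2$, and of Wang and Zahl \cite[Theorem 1.2]{wz} for $k=3$. The Kakeya maximal conjecture asserts it for every $k$, with $K=k$.

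\begin{theorem}\label{Main}
Let $f:\R^k\to\R$ be any $C^1$ function. There is a $C^\infty$ function $h:\R^k\to[0,\delta_0]$, positive at every non-critical point and at every point near which $\nabla f$ is Lipschitz, such that the sequences $x_{n+1}=H(x_n)$, where $H(x)=x-h(x)\nabla f(x)$, have the following properties.

(i) Armijo's condition \eqref{Armijo} holds at every step.

(ii) For every $x_0$, either $\|x_{n+1}-x_n\|\to0$ or $\|x_n\|\to\infty$, and all cluster points are critical. If $f$ has at most countably many critical points, then either $\{x_n\}$ converges or $\|x_n\|\to\infty$.

(iii) For $x_0$ outside a null set, $\{x_n\}$ does not converge to a smooth generalised saddle point, and no isolated smooth generalised saddle point is a cluster point.

(iv) If (L) holds, or if $k\leq3$, then (iii) holds with the word ``smooth'' deleted. The same is true in any dimension in which (K$_k$) holds.
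\end{theorem}

The function $h$ is found by a random construction. The same idea gives an algorithm which uses only values of $f$ and $\nabla f$. It is the stabilised line search of Mu\c{s}at and Boumal \cite{mb1}, with a random factor inserted in the trial steps.

\begin{definition}\label{Def}
(Randomised Backtracking GD.) Fix $0<\beta<1$ and $\epsilon_0>0$. Let $\xi_0,\xi_1,\ldots$ be independent, with $\xi_n$ uniform on $[1-\frac1{n+2},1]$. Given $x_n$, put $m_n'=0$ if $n=0$ or $\|\nabla f(x_n)\|\geq\epsilon_0$, and $m_n'=m_{n-1}$ otherwise. Let $m_n$ be the least integer $m\geq m_n'$ for which $\xi_n\beta^m\delta_0$ satisfies \eqref{Armijo} at $x_n$, and set
\[
x_{n+1}=x_n-\xi_n\beta^{m_n}\delta_0\nabla f(x_n).
\]
\end{definition}

\begin{theorem}\label{Discrete}
For every $C^1$ function $f$ and {\bf every} choice of $\delta_0,\alpha,\beta,\epsilon_0$, Randomised Backtracking GD is well defined and satisfies (i) and (ii) of Theorem \ref{Main}. For $x_0$ outside a null set, it satisfies the conclusions of (iii) and (iv) with probability $1$.
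\end{theorem}

One case is settled only conditionally by these theorems: $k\geq4$, condition (L) fails, and $f$ is only finitely differentiable near the saddle point. The next result shows that this case cannot be separated from the Kakeya problem. A Kakeya set is a compact set containing a unit segment in every direction.

\begin{theorem}\label{Converse}
Fix an integer $r\geq2$. Suppose that for every $k$, and every $C^1$ function $f:\R^k\to\R$ which is $C^r$ near its critical points, there is a locally Lipschitz $h:\R^k\to[0,\delta_0]$ which satisfies (i) and (ii) of Theorem \ref{Main}, and for which only a null set of $x_0$ leads to convergence to a generalised saddle point. Then, for every $n$, every Kakeya set in $\R^n$ has upper Minkowski dimension $n$.
\end{theorem}

{\bf Remarks.} If $\nabla f$ is locally Lipschitz, then (L) holds and $h>0$ everywhere. So Theorem \ref{Main} contains \cite[Theorem 1.1]{truong}. In general, zeros of $h$ must be allowed: for $f(x)=|x|^{3/2}$, part (i) forces $h(x)\leq\frac43|x|^{1/2}$ for $x\neq0$.

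The main idea is to dispense with the Luzin $N^{-1}$ property. For $A\subset\R^k$ let
\[
\Ext(A)=\text{the union of all lines which meet $A$ in positive outer length}.
\]
A step of random length from a point outside $\Ext(A)$ misses $A$ almost surely, {\bf whatever its direction}. So no regularity of $\nabla f$ is needed, provided all the sets $A,\Ext(A),\Ext(\Ext(A)),\ldots$ are null. Nikodym sets show that this fails for general null sets $A$. We exhibit a class of null sets which contains the relevant centre-stable sets and is preserved by $\Ext$. We then store all the random choices in one smooth function $h$, using bump functions so narrow that no orbit visits any of them twice.

\subsection{Plan of the paper}
Section 2 contains the proofs of the three theorems, followed by examples. Section 3 gives conclusions and open questions. The Appendix compares the results with the literature and records the ideas we borrow.

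\section{Proofs of the main results and some examples}
We begin with four lemmas and a proposition on random learning rates. Let $R$ be the open set of non-critical points. Let $D$ be the union of $R$ and the open set of points near which $\nabla f$ is Lipschitz. All generalised saddle points belong to $D$. The first lemma is essentially known, cf.\ \cite{tn}.

\begin{lemma}\label{Descent}
(a) Each point of $D$ has a neighbourhood $V$ and an $\epsilon>0$ such that \eqref{Armijo} holds for all $x\in V$ and $0\leq t\leq\epsilon$.

(b) Let $x_{n+1}=x_n-t_n\nabla f(x_n)$, where $t_n\in[0,\delta_0]$ satisfies \eqref{Armijo} at $x_n$. Assume that $\liminf t_n>0$ if $\{x_n\}$ converges to a point of $R$. Then the conclusions of Theorem \ref{Main}(ii) hold. Moreover, if an isolated critical point is a cluster point of $\{x_n\}$, then it is the limit.
\end{lemma}
\begin{proof}
(a) By the mean value theorem, \eqref{Armijo} holds if
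\[
\|\nabla f(x-s\nabla f(x))-\nabla f(x)\|\leq(1-\alpha)\|\nabla f(x)\|\quad\text{for }0\leq s\leq t .
\]
For small $t$ this holds locally uniformly on $R$ by continuity, and on the rest of $D$ by the Lipschitz bound.

(b) Suppose $\|x_n\|\not\to\infty$. Then there is a cluster point, so the non-increasing sequence $f(x_n)$ is bounded and $\sum t_n\|\nabla f(x_n)\|^2<\infty$. Since $t_n\leq\delta_0$, we get $\|x_{n+1}-x_n\|\to0$.

Suppose a cluster point $p$ lies in $R$. Take a ball $B$ about $p$ on which $\|\nabla f\|\geq c>0$. Then $\sum_{x_n\in B}\|x_{n+1}-x_n\|<\infty$. Hence the sequence eventually stays in $B$ and converges to $p$, and $\sum t_n<\infty$. This contradicts the assumption.

Finally, let $p$ be a cluster point which is not the limit. As the steps tend to $0$, every small sphere about $p$ contains a cluster point. So every neighbourhood of $p$ contains uncountably many critical points. The remaining assertions follow.
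\end{proof}

For a map into $\R^d$, a critical point is a point where the differential is not onto. Sard's theorem \cite{sard} says that the critical values of a $C^r$ map from an $N$-dimensional manifold to $\R^d$ form a null set if $r>\max(N-d,0)$.

Call $A\subset\R^k$ {\bf thin} if there is an $N$ such that, for every finite $r\geq1$, the set $A$ is covered by the critical values of countably many $C^r$ maps into $\R^k$, defined on $C^r$ manifolds of dimension at most $N$. The maps may depend on $r$, but $N$ may not. Thin sets are null by Sard's theorem, and finite unions of thin sets are thin. Sets of critical values are $\sigma$-compact, so by intersecting over $r$ we see that every thin set lies in a thin Borel set.

\begin{lemma}\label{Thin}
If $A$ is thin, then so is $\Ext(A)$.
\end{lemma}
\begin{proof}
Take $N\geq k$ as in the definition and fix $r\geq N$. Using charts, dummy variables and a disjoint union, we find one $C^r$ map $\phi:M\to\R^k$, with $M\subset\R^N$ open, whose critical set $\Sigma$ satisfies $A\subset\phi(\Sigma)$.

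Let $\ell=\{a+tb:t\in\R\}$ be a line meeting $A$ in positive outer length. By transversality,
\[
M_\ell=\{\sigma\in M:\ \phi(\sigma)\in\ell,\ \im D\phi(\sigma)+\R b=\R^k\}
\]
is empty or a $C^r$ manifold of dimension $N-k+1$. At a regular point of $\phi:M_\ell\to\ell$ we have $b\in\im D\phi(\sigma)$, and then $D\phi(\sigma)$ is onto. So $\Sigma\cap M_\ell$ consists of critical points of this restriction, and $\phi(\Sigma\cap M_\ell)$ has length $0$ by Sard's theorem. Consequently there are distinct numbers $t_0,\ldots,t_k$ and points $\sigma_0,\ldots,\sigma_k\in M$ with
\begin{equation}\label{Tangent}
\phi(\sigma_i)=a+t_ib,\qquad \im D\phi(\sigma_i)+\R b\neq\R^k .
\end{equation}

Now regard $q=(a,b,t_0,\ldots,t_k,\sigma_0,\ldots,\sigma_k)$ as a variable, and put
\[
G(q)=(\phi(\sigma_i)-a-t_ib)_{0\leq i\leq k}.
\]
For each set $I$ of scalar components of $G$, let $Y_I$ be the set where these components vanish and have independent differentials. These are finitely many $C^r$ manifolds, and they do not depend on $\ell$. Define
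\[
\Psi_I:Y_I\times\R\to\R^k,\qquad\Psi_I(q,s)=a+sb .
\]

Let $q$ satisfy \eqref{Tangent}. Choose $I$ so that the corresponding rows of $DG(q)$ form a basis of its row space. Then $q\in Y_I$ and $T_qY_I=\ker DG(q)$. Hence every vector of $T_qY_I$ satisfies
\[
\dot a+t_i\dot b=D\phi(\sigma_i)\dot\sigma_i-\dot t_ib\qquad(0\leq i\leq k).
\]
The differential of $\Psi_I$ at $(q,s)$ is $(\dot q,\dot s)\mapsto\dot a+s\dot b+\dot sb$. For $s=t_i$ its image lies in $\im D\phi(\sigma_i)+\R b$, so it is not onto. Its $k\times k$ minors are polynomials in $s$ of degree at most $k$, and they have $k+1$ roots. So they vanish identically, and {\bf every} point of $\ell$ is a critical value of $\Psi_I$.

The domains of the maps $\Psi_I$ have dimension at most $2k+(k+1)(N+1)+1$, which does not depend on $r$. Thus $\Ext(A)$ is thin.
\end{proof}

When $f$ is only $C^2$ near a saddle point we use Hausdorff dimension instead. The next proof is a discretised form of the projective argument in \cite{keleti} and \cite[Section 1.2]{km}, where the lines contain whole segments of $A$.

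\begin{lemma}\label{Dim}
If (K$_k$) holds, then $\dim_H\Ext(A)\leq\dim_HA$ for every $A\subset\R^k$.
\end{lemma}
\begin{proof}
The case $k=1$ is clear. For $k\geq2$, write points as $(x,z)\in\R^{k-1}\times\R$. Fix disjoint compact intervals $I,I'$ and a bound on $\|a\|,\|b\|$. Let $\mathcal L$ be the set of lines $x=a+zb$ obeying this bound which meet $A\cap\{z\in I\}$ in positive outer length. Let $A'$ be the union of their parts over $I'$. Allowing permutations of coordinates, $\Ext(A)$ is covered by countably many such sets. So it suffices to show that $\dim_HA'\leq s+\epsilon$ for all $s>\dim_HA$ and $\epsilon>0$.

Choose balls of dyadic radii $r_i$, with $\sum r_i^s\leq1$, which cover each point of $A$ infinitely often. Let $X_j$ be the union of those of radius $\rho=2^{-j}$; there are at most $\rho^{-s}$ of them. Let $\mathcal L_j\subset\mathcal L$ consist of the lines meeting $X_j\cap\{z\in I\}$ in length at least $j^{-2}$. By the Borel--Cantelli lemma, each line of $\mathcal L$ lies in infinitely many $\mathcal L_j$.

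Fix $z_0\in I'$, and take $m$ lines of $\mathcal L_j$ whose points $a+z_0b$ are $\rho$-separated. The map $(x,z)\mapsto(x,1)/(z-z_0)$ is bi-Lipschitz on bounded parts of $\{z\in I\}$, uniformly in $z_0$. It sends the line $x=a+zb$ into a line with direction $(a+z_0b,1)$. After a fixed rescaling, the images of the parts over $I$ lie on the axes of $m$ tubes of radius $c\rho$ in the unit ball, with $c\rho$-separated directions. Let $Y(T)$ be the part of $T$ within $c\rho$ of the image of $\ell\cap X_j\cap\{z\in I\}$, where $\ell$ is the corresponding line. Then $|Y(T)|\geq c'j^{-2}|T|$ and $|\bigcup Y(T)|\leq C\rho^{k-s}$. For large $j$, (K$_k$) gives
\[
m\leq Cj^{2K}\rho^{1-s-\epsilon}.
\]
Let $z_0$ run through a $\rho$-net of $I'$. We find that the parts over $I'$ of the lines of $\mathcal L_j$ are covered by $Cj^{2K}2^{j(s+\epsilon)}$ balls of radius $C2^{-j}$. Each point of $A'$ is covered for infinitely many $j$, so $\dim_HA'\leq s+\epsilon$.
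\end{proof}

The last lemma is a centre-stable manifold theorem for a sequence of maps. It is proved by the classical graph transform \cite{hps}; for the Lipschitz statement see also \cite{mb2}. We give the proof because we need the $C^r$ statement.

\begin{lemma}\label{Stable}
Let $g_n$ be $C^1$ maps from a neighbourhood of $p$ to $\R^k$, with $g_n(p)=p$. Assume that the $Dg_n$ are equicontinuous at $p$, and that $Dg_n(p)$ converges to a symmetric matrix $T$ with an eigenvalue $>1$. Then there are an open ball $U$ about $p$, an index $n_0$, and Lipschitz graphs $\Gamma_n$ ($n\geq n_0$) over a proper subspace, with the following property. If $n\geq n_0$ and $y_i\in U$, $y_{i+1}=g_i(y_i)$ for all $i\geq n$, then $y_n\in\Gamma_n$.

If the $g_n$ are bounded in $C^{r+1}$ near $p$ for some $r\geq1$, then the graphs can be taken of class $C^r$.
\end{lemma}
\begin{proof}
Take $p=0$, and take $r=0$ for the first assertion. Write points as $(u,v)\in E\oplus F$, where $E$ and $F$ correspond to the eigenvalues of $T$ of modulus $\leq1$ and $>1$. Let $\mu>1$ be the least modulus of an eigenvalue on $F$. Choose $\epsilon>0$ so small that
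\[
0<\theta:=\frac{(1+2\epsilon)^{r+1}}{\mu-2\epsilon}<1 .
\]
Multiply $g_n-T$ by a fixed cut-off function supported in a small ball. For $n\geq n_0$ this gives maps $G_n=(P_n,Q_n):\R^k\to E\oplus F$ with $\|DG_n-T\|\leq\epsilon$ and $G_n=g_n$ on a ball $U$. Their derivatives of orders $1,\ldots,r+1$ are bounded uniformly in $n$.

Let $w:E\to F$ be $C^{r+1}$ and $1$-Lipschitz, with $w(0)=0$. By the contraction principle, the equation
\begin{equation}\label{Graph}
Q_n(u,v)=w(P_n(u,v))
\end{equation}
has a unique solution $v=\tilde w(u)$. It vanishes at $0$, has Lipschitz constant at most $(1+2\epsilon)/(\mu-2\epsilon)\leq1$, and is $C^{r+1}$ by the implicit function theorem.

Put $\pi(u)=P_n(u,\tilde w(u))$, so that $\|D\pi\|\leq1+2\epsilon$. Differentiating \eqref{Graph} $j$ times, for $2\leq j\leq r+1$, gives
\[
(\partial_vQ_n-Dw\,\partial_vP_n)D^j\tilde w=D^jw(D\pi,\ldots,D\pi)+\mathcal R_j .
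\]
Here $\mathcal R_j$ is a polynomial in the derivatives of $G_n$ of orders $1,\ldots,j$ and those of $w,\tilde w$ of orders $1,\ldots,j-1$. Hence $\|D^j\tilde w\|_\infty\leq\theta\|D^jw\|_\infty+C_j$, where $C_j$ depends only on bounds for those derivatives. By induction on $j$, there are constants $M_j$ such that the bounds $\|D^jw\|_\infty\leq M_j$, $2\leq j\leq r+1$, are preserved by $w\mapsto\tilde w$ for every $n$.

Start from $w=0$ at time $m$, transform back to time $n$, and let $m\to\infty$. The Arzel\`a--Ascoli theorem and a diagonal argument give $1$-Lipschitz $C^r$ maps $w_n$ whose graphs $\Gamma_n$ satisfy $G_n(\Gamma_n)\subset\Gamma_{n+1}$. Put $d_n(u,v)=\|v-w_n(u)\|$. Comparing $y=(u,v)$ with $(u,w_n(u))$, we get $d_{n+1}(G_n(y))\geq(\mu-2\epsilon)d_n(y)$. Along an orbit in $U$ the numbers $d_i(y_i)$ are bounded, so they are all $0$.
\end{proof}

From now on, $\mathcal S$ is the set of all generalised saddle points if (L) or (K$_k$) is assumed. If neither is assumed, which we call the general case, $\mathcal S$ is the set of smooth ones.

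\begin{proposition}\label{Random}
Let $\eta_0,\eta_1,\ldots$ be independent random elements of $C^\infty(\R^k)$ such that:

(a) For every outcome, $\{\eta_n\}$ is bounded in $C^r$ on compact sets for each $r$, and $\eta_n(p)$ has a positive limit for each $p\in\mathcal S$.

(b) For all $n$ and $x\in R$, the law of $\eta_n(x)$ is absolutely continuous.

(c) For all $n$, $x\in R$ and $k\times k$ matrices $B$, the matrix $I-\eta_n(x)B-\nabla f(x)\nabla\eta_n(x)^{T}$ is almost surely invertible.

Put $g_n(x)=x-\eta_n(x)\nabla f(x)$. Then for almost every $x_0$, the sequence $x_{n+1}=g_n(x_n)$ converges to a point of $\mathcal S$ with probability $0$.
\end{proposition}
\begin{proof}
Let $O$ be the open set of points near which $f$ is $C^\infty$ in the general case, and $C^2$ in the other cases. Let $W_n$ be the set of $y$ such that the sequence $y_n=y$, $y_{i+1}=g_i(y_i)$ stays in $O$, converges to a point of $\mathcal S$, and has $Dg_i(y_i)$ invertible whenever $y_i\in R$. This set depends only on $\eta_n,\eta_{n+1},\ldots$. Since $\mathcal S$ is relatively open in the critical set, the relation $y\in W_n$ is jointly measurable in $y$ and the $\eta_i$.

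{\bf Step 1:} {\it $\dim_HW_n\leq k-1$, and in the general case $W_n$ is thin.} Fix the outcome, and in the general case fix $r$. For $p\in\mathcal S$ we have $Dg_i(p)=I-\eta_i(p)\nabla^2f(p)$, so Lemma \ref{Stable} applies by (a). Countably many of the resulting balls cover $\mathcal S$. Let $\Gamma$ be the union of all the graphs attached to these balls. Every orbit converging to a point of $\mathcal S$ meets $\Gamma$. In particular, constant orbits show that $\mathcal S\subset\Gamma$.

For $y\in W_n$, let $i\geq n$ be the first index with $y_i\in\Gamma$. A critical point on the orbit would be its limit, and so would lie in $\Gamma$. Hence $y_n,\ldots,y_{i-1}\in R$, and $g_{i-1}\circ\cdots\circ g_n$ is a local diffeomorphism at $y$. It is $C^1$, and $C^\infty$ in the general case. So $W_n$ is covered by countably many diffeomorphic images of pieces of the graphs. These have dimension at most $k-1$. In the general case they are $C^r$ submanifolds, and each consists of critical values of its inclusion into $\R^k$. As $r$ was arbitrary, the claim follows.

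{\bf Step 2:} {\it Reduction to finitely many steps.} Fix $x_0$. Since $x_i$ is independent of $\eta_i$, (c) shows that almost surely $Dg_i(x_i)$ is invertible for all $i$ with $x_i\in O\cap R$. So, almost surely, convergence to a point of $\mathcal S$ implies that $x_n\in W_n$ for some $n$. By Fubini's theorem we may now fix $n$ and $\eta_n,\eta_{n+1},\ldots$, and it suffices to show that $\mathbb P(x_n\in W_n)=0$ for almost every $x_0$.

{\bf Step 3:} {\it The general case and the case (K$_k$).} Let ``small'' mean thin in the first case, and of Hausdorff dimension at most $k-1$ in the second. By Step 1 and Lemma \ref{Thin} or \ref{Dim}, there are small Borel sets $A_0,\ldots,A_n$ with
\[
A_0\supset W_n,\qquad A_{i+1}\supset A_i\cup\Ext(A_i).
\]
Let $x\notin A_{i+1}$ and $l<n$. If $x$ is critical, then $g_l(x)=x\notin A_i$. Otherwise the line $x+\R\nabla f(x)$ meets $A_i$ in length $0$, and (b) gives $g_l(x)\notin A_i$ almost surely. By independence and induction on $l$, if $x_0\notin A_n$ then almost surely $x_l\notin A_{n-l}$ for all $l\leq n$. As $A_n$ is null, we are done.

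{\bf Step 4:} {\it The case (L).} By continuity of $\nabla f$, the sets $E_j$ in (L) can be taken closed. Extend $\nabla f|_{E_j}$ to a Lipschitz map $V_j$ on $\R^k$. On $E_j$, the map $g_l$ agrees with the locally Lipschitz map $x-\eta_l(x)V_j(x)$. At almost every $x\in E_j\cap R$ the latter has differential
\[
I-\eta_l(x)DV_j(x)-\nabla f(x)\nabla\eta_l(x)^T .
\]
By (c) and Fubini's theorem, almost surely this is invertible at almost every such $x$. The area formula then shows that $g_l^{-1}(Z)\cap E_j\cap R$ is null for every null set $Z$. Off $R$, the map $g_l$ is the identity. So almost surely each $g_l$ has the Luzin $N^{-1}$ property, and $\{x_0:x_n\in W_n\}$ is null. Fubini's theorem completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{Main}}
Choose smooth functions $0\leq\chi_j\leq1$, $j\geq1$, such that the sets $\{\chi_j>0\}$ cover $D$ and each $\chi_j$ has compact support in a neighbourhood $V_j$ as in Lemma \ref{Descent}(a), with constant $\epsilon_j\leq\min(\delta_0,1)$. Then
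\[
h_0=\sum_j\frac{2^{-j}\epsilon_j}{1+\|\chi_j\|_{C^j}}\,\chi_j
\]
is smooth, at most $\delta_0$, and positive on $D$. If $h_0(x)>0$, then $h_0(x)<\epsilon_j$ for some $j$ with $x\in V_j$. Hence \eqref{Armijo} holds for all $x$ and all $0\leq t\leq h_0(x)$.

The function $h_0\|\nabla f\|^2$ is continuous and positive on $R$. So there is a locally finite smooth partition of unity $\{\varphi_j\}_{j\geq1}$ on $R$ whose supports $K_j\subset R$ are compact and so small that
\begin{equation}\label{Narrow}
f(x)-f(y)<\frac\alpha2h_0(x)\|\nabla f(x)\|^2\qquad\text{for all }x,y\in K_j .
\end{equation}
Extend the $\varphi_j$ by $0$. Let $\omega=(\omega_j)$ have independent coordinates, with $\omega_j$ uniform on $[0,2^{-j}/(1+\|\varphi_j\|_{C^j})]$, and put
\[
h_\omega=h_0\cdot\Big(1-\sum_j\omega_j\varphi_j\Big),\qquad H_\omega(x)=x-h_\omega(x)\nabla f(x).
\]
The series converges in every $C^r$, uniformly in $\omega$. So $h_\omega$ is smooth, and $h_0/2\leq h_\omega\leq h_0$. We show that $h=h_\omega$ works for almost every $\omega$.

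{\bf Proof of (i) and (ii).} Part (i) holds because $h_\omega\leq h_0$. Part (ii) follows from Lemma \ref{Descent}(b), since $h_\omega$ is continuous and positive on $R$.

{\bf Proof of (iii) and (iv).} Let $\omega^0,\omega^1,\ldots$ be independent copies of $\omega$. We check that $\eta_n=h_{\omega^n}$ satisfies the assumptions of Proposition \ref{Random}. For $x\in\R^k$ let $J(x)=\{j:x\in K_j\}$, which is a finite set.

Assumption (a) holds because the $C^r$ bounds are uniform and $h_\omega=h_0>0$ on $\mathcal S$. Assumption (b) holds because, for $x\in R$, $h_\omega(x)$ is a non-constant affine function of $(\omega_j)_{j\in J(x)}$. The determinant in (c) is a polynomial in these variables. If we formally set all of them equal to $1$, then $h_\omega$ vanishes near $x$ and the determinant equals $1$. So the polynomial is not zero, and (c) holds.

Now fix $x_0$. We claim that the two random sequences
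\[
x_{n+1}=H_\omega(x_n)\qquad\text{and}\qquad x_{n+1}=H_{\omega^n}(x_n)
\]
have the same law. In both, $f(x_n)$ is non-increasing. If $x_n\in K_j$, then \eqref{Armijo} and \eqref{Narrow} give $f(x_{n+1})<\min_{K_j}f$. So in both sequences the sets $J(x_0),J(x_1),\ldots$ are pairwise disjoint.

Fix pairwise disjoint finite sets $J_0,\ldots,J_{n-1}$ and a Borel set $B$, and consider the event
\[
J(x_i)=J_i\ \text{ for all }i<n,\qquad(x_0,\ldots,x_n)\in B .
\]
The point $H_\omega(x)$ depends on $\omega$ only through the block $\omega_{J(x)}$. So this event is given by one and the same Borel condition, imposed on $(\omega_{J_0},\ldots,\omega_{J_{n-1}})$ for the first sequence and on $(\omega^0_{J_0},\ldots,\omega^{n-1}_{J_{n-1}})$ for the second. By disjointness these vectors have the same law. Summing over the countably many choices of $J_0,\ldots,J_{n-1}$ proves the claim.

By Proposition \ref{Random}, for almost every $x_0$ the orbit of $x_0$ under $H_\omega$ almost surely does not converge to a point of $\mathcal S$. By Fubini's theorem, for almost every $\omega$ the set of $x_0$ whose orbit does so is null. The assertion about cluster points follows from the last sentence of Lemma \ref{Descent}(b). Since (K$_k$) holds for $k\leq3$, the proof is complete. \qed

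\subsection{Proof of Theorem \ref{Discrete}}
At a critical point every $t$ satisfies \eqref{Armijo}, and elsewhere the search stops by Lemma \ref{Descent}(a). So the method is well defined and (i) holds.

Suppose $\{x_n\}$ converges to a point of $D$. By Lemma \ref{Descent}(a) there is an $m^*$ such that $m_n\leq\max(m_{n-1},m^*)$ for all large $n$. So $\{m_n\}$ is bounded. Since $\xi_n\geq1/2$, Lemma \ref{Descent}(b) applies and gives (ii).

If the limit lies in $\mathcal S$, then also $\|\nabla f(x_n)\|<\epsilon_0$ for large $n$. So $\{m_n\}$ is eventually non-decreasing, and hence eventually constant. There are only countably many eventually constant sequences $(l_n)$ of non-negative integers. For each of them, the constant functions $\eta_n=\xi_n\beta^{l_n}\delta_0$ satisfy the assumptions of Proposition \ref{Random}. Indeed, $\xi_n\to1$, each $\xi_n$ has a density, and $\det(I-tB)$ has finitely many roots.

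On the event $(m_n)=(l_n)$, the sequence of Definition \ref{Def} coincides with that of the proposition. Taking the union of the countably many exceptional sets and events, we obtain the assertions about limits in (iii) and (iv). Those about cluster points follow from Lemma \ref{Descent}(b). \qed

\subsection{Proof of Theorem \ref{Converse}}
We will use Alberti's theorem \cite[Theorem 1]{alberti} in the following form. Let $\Omega\subset\R^k$ be bounded and open, let $v:\Omega\to\R^k$ be bounded and Borel, and let $0<\epsilon<1$. Then there is $\psi\in C^1(\R^k)$, vanishing together with its gradient outside $\Omega$, such that $\nabla\psi=v$ on $\Omega$ outside a set of measure at most $\epsilon|\Omega|$, and $\|\nabla\psi\|_\infty\leq C_k\epsilon^{-1}\|v\|_\infty$.

Assume that some Kakeya set $K\subset\R^n$ has upper Minkowski dimension less than $(1-\theta)n$, where $0<\theta<1$. We construct an $f$ for which no suitable $h$ exists.

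{\bf Step 1:} {\it A small set which can be reached from many points.} Put $\gamma=\theta/(2r+2)$. A Cartesian power $K'\subset\R^m\times\R$ of $K$ is again a Kakeya set. Take the power so high that $K'$ has upper Minkowski dimension less than $(1-\theta)m$, and $\theta m/2>1/\gamma$. Translate $K'$ into the half-space $\{(x,z):z>0\}$.

For each $b\in[0,1]^m$ there are $a\in\R^m$ and a rational interval $I$ with $(a+zb,z)\in K'$ for all $z\in I$. For fixed $I$, the pairs $(b,a)$ with this property form a compact set. For some $I$, the projection $Q$ of this set to the $b$-variable has positive measure. For $b\in Q$ let $a(b)$ be the lexicographically least choice of $a$; this is a bounded Borel function. With $J=\{1/z:z\in I\}$ we get
\[
b+ta(b)\in N:=\{x/z:(x,z)\in K'\}\qquad(b\in Q,\ t\in J).
\]
Since $N$ is a Lipschitz image of $K'$, its $\rho$-neighbourhood has volume $O(\rho^{\theta m})$ as $\rho\to0$.

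{\bf Step 2:} {\it Placing translates of $N$ on a $C^r$ graph.} Let $\zeta_{i,l}$ be independent and uniform in the unit ball of $\R^m$, and put
\[
\tau(y)=\sum_{i\geq1}2^{-\gamma i}\zeta_{i,\lfloor2^iy\rfloor}\qquad(0\leq y<1).
\]
Let $\rho_j=2^{-j/(r+1)}$ and $i_j=\lceil2j/\theta\rceil\geq j$. Truncating a number to $i_j$ binary digits changes $\tau$ by at most $C_1\rho_j$.

For $p\in\R^m$ and $y\in[0,1)$, let $B_j(p,y)$ be the event that
\[
\operatorname{dist}(p+\tau(y),N+\tau(y'))\leq(C_1+1)\rho_j
\]
for some $y'$ which has $i_j$ binary digits and first differs from $y$ at digit $j$. There are at most $2\rho_j^{-1/\gamma}$ such $y'$. For each of them, the $j$-th term of $\tau(y)$ is independent of $\tau(y')$ and the other terms of $\tau(y)$, and has density $O(2^{\gamma jm})=O(\rho_j^{-\theta m/2})$. Hence
\[
\mathbb P(B_j(p,y))=O(\rho_j^{\theta m/2-1/\gamma}),
\]
which is summable in $j$.

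By the Borel--Cantelli lemma and Fubini's theorem, we can fix $\tau$, an index $j_0$, and a set $G\subset Q\times[0,1)\times J$ of positive measure, such that $B_j(b+ta(b),y)$ does not occur for $(b,y,t)\in G$ and $j>j_0$. Shrinking $G$, we may assume that all its $y$-coordinates share their first $j_0$ digits.

To $(b,y,t)\in G$ attach the point $X=b+ta(b)+\tau(y)$. Consider two triples in $G$ for which $y,y'$ first differ at digit $j$. Then $\|X-X'\|>\rho_j$, and so
\[
|y-y'|\leq2^{1-j}\leq2\|X-X'\|^{r+1}.
\]
Thus $y$ is a function of $X$, and it extends to the closure of its domain with the same bound. Whitney's extension theorem \cite{whitney}, with all derivatives of orders $1,\ldots,r$ prescribed to be $0$, gives a compactly supported $w\in C^r(\R^m)$ with $w(X)=y$ on $G$.

Let $k=m+2$, and write $q=(x,y,z)\in\R^m\times\R\times\R$. Put $V(q)=a(x-\tau(y))$ where this is defined, and $V(q)=0$ elsewhere. The map $(b,y)\mapsto(b+\tau(y),y)$ preserves measure. So for a large closed cube $P\subset\R^k$, the set
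\[
\Delta=\{(q,s)\in P\times\R:\ w(x+e^sV(q))=y\}
\]
has positive measure. After multiplying $V$ by a positive constant, we may assume that $\Delta\cap(P\times[\frac14,\frac34])$ has measure $3\kappa>0$.

{\bf Step 3:} {\it Handling all Lipschitz learning rates at once.} Let $\mathcal U$ be the set of $1$-Lipschitz functions $u:P\to[-\frac14,\frac14]$. It is compact in the uniform norm. We construct a Borel function $\lambda:P\to[0,1]$ with
\begin{equation}\label{Trap}
|\{q\in P:\ (q,u(q)+\lambda(q))\in\Delta\}|\geq2\kappa\qquad\text{for all }u\in\mathcal U .
\end{equation}
Put $\lambda_0=0$ and $\lambda_{i+1}=\lambda_i+2^{-i-1}d_i$. Here $d_i(q)\in\{0,1\}$ is the $\nu_i$-th binary digit of the first coordinate of $q$, and $\nu_i$ is to be chosen. Let
\[
F_i(u)=\int_P2^i\int_0^{2^{-i}}1_\Delta(q,u(q)+\lambda_i(q)+s)\,ds\,dq .
\]
Then $F_0\geq3\kappa$ on $\mathcal U$. Let $\Phi^0_u(q)$ and $\Phi^1_u(q)$ be the averages of $1_\Delta(q,u(q)+\lambda_i(q)+s)$ over the lower and upper halves of $0\leq s\leq2^{-i}$. We have
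\[
F_{i+1}(u)-F_i(u)=\int_P(d_i-\tfrac12)(\Phi^1_u-\Phi^0_u)\,dq .
\]
The map $u\mapsto\Phi_u^1-\Phi_u^0$ is Lipschitz for the uniform norms, so its image is compact in $L^1(P)$. Also $d_i-\frac12\to0$ weak-$*$ as $\nu_i\to\infty$. Hence we can choose $\nu_i$ with $|F_{i+1}-F_i|\leq2^{-i-1}\kappa$ on $\mathcal U$. Then $F_i\geq2\kappa$ for all $i$.

Let $\lambda=\lim\lambda_i$. The sections of $\Delta$ in the $s$-variable are closed. So if $(q,u(q)+\lambda(q))\notin\Delta$, then the inner integral in $F_i(u)$ vanishes for large $i$. Dominated convergence now gives \eqref{Trap}. From here on we replace $V$ by $e^\lambda V$. Then, for every $u\in\mathcal U$,
\begin{equation}\label{Trap2}
w(x+e^{u(q)}V(q))=y\quad\text{on a subset of $P$ of measure at least }2\kappa .
\end{equation}

{\bf Step 4:} {\it The cost function.} Let $B\subset\R^m$ be a ball containing the support of $w$ and all points $x+tV(q)$ with $q\in P$ and $0\leq t\leq2$. Let $a_1,a_2,\ldots$ enumerate the positive rationals, and let $c_j=(2^{-j},0,\ldots,0)\in\R^m$. Take $0<\epsilon_j\leq2^{-j}$ so small that the balls $c_j+\epsilon_jB$ are disjoint and the maps
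\[
\Lambda_j(x,y,z)=(c_j+\epsilon_jx,\ \epsilon_j^{r+1}y,\ 2+\epsilon_jz)
\]
send $P$ into $\{1<z<3\}$. Define $C^r$ functions
\[
W(x)=\sum_j\epsilon_j^{r+1}w\Big(\frac{x-c_j}{\epsilon_j}\Big),\qquad f_0(x,y,z)=\frac{z^2}2-(y-W(x))^2 ,
\]
and let $Z=\{y=W(x)\}\subset\R^k$.

On the disjoint open sets $\Omega_j=\operatorname{int}\Lambda_j(P)\setminus Z$, consider the fields
\[
v_j=\Big(-\frac{\epsilon_j}{a_j}V\circ\Lambda_j^{-1},\ 0,\ z\Big)-\nabla f_0 .
\]
We have $\|v_j\|_\infty\leq C\epsilon_j(1+1/a_j)$, where $C$ depends only on $w,V,P$. Let $\psi_j$ be given by Alberti's theorem for $\Omega_j$, $v_j$ and $\epsilon=\kappa/|P|$. If the $\epsilon_j$ were chosen small enough, then $\|\nabla\psi_j\|_\infty\leq2^{-j-1}$.

The function $f=f_0+\sum_j\psi_j$ is then $C^1$. It equals $f_0$ outside $\{1\leq z\leq3\}$, and $\partial_zf\geq\frac12$ inside. So its critical set is $Z\cap\{z=0\}$. Near this set $f$ is $C^r$ and $\partial_y^2f=-2$, so all critical points are generalised saddle points. On $Z$ we have $f=z^2/2$ and $\nabla f=(0,0,z)$.

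Let $h$ be locally Lipschitz and satisfy (i) and (ii). An orbit which enters $Z$ keeps $x$ and $y$ fixed from then on, and is bounded by (i). By (ii) it converges to a generalised saddle point.

By (ii) again, $h$ is positive at the non-critical point $q_*=(0,0,2)$. The sets $\Lambda_j(P)$ shrink to $q_*$. So for a large $j$ with $a_j$ close to $h(q_*)$, the function $u=\log(h\circ\Lambda_j/a_j)$ belongs to $\mathcal U$. For $q$ in a subset of $P$ of measure at least $\kappa$, both the equation in \eqref{Trap2} and the equality $\nabla\psi_j(\Lambda_jq)=v_j(\Lambda_jq)$ hold. For such $q=(x,y,z)$, the first two components of $H(\Lambda_jq)$ are
\[
c_j+\epsilon_j(x+e^{u(q)}V(q))\qquad\text{and}\qquad\epsilon_j^{r+1}y .
\]
Hence $H(\Lambda_jq)\in Z$. So a set of initial points of positive measure leads to convergence to generalised saddle points, contrary to the hypothesis of the theorem. \qed

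\subsection{Some examples}\label{Examples}
The first example shows that Theorem \ref{Main} cannot be obtained by following the gradient flow closely.

{\bf Example 1.} Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ for $x\leq1$ and to $1$ for $x\geq2$. Put
\[
f(x,y)=\frac{x^2-y^2}2+\chi(x)\Big(|y|^{3/2}+\frac{y^2}2\Big).
\]
The origin is a non-degenerate smooth saddle point. Start the gradient flow at a point with $x>6$ and $|y|<1/2$. Until time $1$ we have $x>2$, and $|y|^{1/2}$ decreases at speed $3/4$ until it vanishes. So $y$ reaches $0$ before time $1$. It stays there, because $y\dot y\leq y^2$, and then $\dot x=-x$. Thus the flow carries an open set to the saddle point. The methods of Theorems \ref{Main} and \ref{Discrete} avoid it from almost every initial point.

{\bf Example 2.} Let $\nu:\R\to[0,\infty)$ be any continuous function vanishing near $0$ and $\pm1$. Let $f(x)=\sum_{i=1}^kp(x_i)$, where $p'(t)=(t^3-t)(1+\nu(t))$. Condition (L) fails if $\nu$ is nowhere approximately differentiable on some interval. The sublevel sets of $f$ are compact, and its critical set is $\{-1,0,1\}^k$. The points of $\{-1,1\}^k$ are local minima, and the others are smooth generalised saddle points. So in every dimension, for almost every $x_0$, both methods converge to a local minimum (the second with probability $1$).

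{\bf Example 3.} The function $x^3\sin(1/x)+y^3\sin(1/y)$ is not covered by \cite[Theorem 1.1]{truong}. It is treated in that paper by a separate argument, with a discontinuous learning rate. It satisfies (L), so Theorem \ref{Main} provides a smooth one.

\section{Conclusions}
For the continuous version of Backtracking GD, continuity of the gradient is enough away from the saddle points. This holds in all dimensions if $f$ is smooth near those points, and with no extra assumption if $k\leq3$. Under the mild condition (L), it also holds for all generalised saddle points in all dimensions. The same guarantees hold for a line search which needs no Lipschitz constants and no generic choice of parameters. We have not proved the remaining case unconditionally. Theorems \ref{Main} and \ref{Converse} place it, for all dimensions together, between two forms of the Kakeya conjecture.

{\bf Future work.} We mention two questions.

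First question: Theorem \ref{Converse} passes to a high dimension which depends on $r$. For a fixed $k\geq4$, can one show without Kakeya estimates that some finite $C^{r(k)}$ regularity near the saddle points suffices?

Second question: our results are qualitative. If $\nabla f$ is H\"older continuous, what can be said about the time Randomised Backtracking GD spends near a saddle point?

\section{Appendix}
\subsection{Overview of previous results on avoidance of saddle points}
Lee, Simchowitz, Jordan and Recht \cite{lee} and Panageas and Piliouras \cite{panageas} treated a small constant learning rate, for $C^2$ functions with globally Lipschitz gradient. Truong and Nguyen \cite{tn} proved the analogue of Theorem \ref{Main}(ii) for the usual Backtracking GD on $C^1$ functions. They conjectured that this method also avoids generalised saddle points. Our theorems concern variants of the method and do not decide that conjecture.

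The closest result is that of Truong \cite{truong}, who constructed a smooth learning rate by a partition of unity when $\nabla f$ is locally Lipschitz. He also gave a discrete version which needs bounds for the local Lipschitz constants; see also \cite{truong2}.

Mu\c{s}at and Boumal \cite{mb1} proved avoidance for their stabilised line search, for $f\in C^2(\R^k)$ and almost every $\delta_0$. In \cite{mb2} they treated prescribed schedules of learning rates, again for $C^2$ functions. Both papers rest on the Luzin $N^{-1}$ property. At the price of randomising the steps, Theorem \ref{Discrete} covers every $\delta_0$ and a much larger class of functions. There are also results for structured non-smooth functions, such as \cite{dd}. These use a different notion of saddle point, and assumptions such as weak convexity which general $C^1$ functions do not satisfy.

Several ingredients of our proofs come from these papers. The countable cover of non-isolated saddle points is from \cite{panageas}. The reduction to eventually constant sequences of exponents, and the use of Fubini's theorem to make Jacobians invertible, are from \cite{mb1}.

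\subsection{Overview of related results on extending lines}
Keleti \cite{keleti} conjectured that extending segments to lines never raises the Hausdorff dimension of their union. He showed that this would imply the Kakeya conjecture for upper Minkowski dimension. Step 1 in the proof of Theorem \ref{Converse} follows his use of products and projective maps. Keleti and M\'ath\'e \cite{km} showed that the Kakeya conjecture for Hausdorff dimension implies his conjecture.

The preprint \cite{openai} announces the Kakeya conjecture for Hausdorff dimension in $\R^4$. That statement concerns whole segments, whereas we need subsets of lines of positive length, so we do not use it. We know of no published proof of the Kakeya conjecture in all dimensions.

That the Jacobian of a family of lines is polynomial along each line is a classical observation. It is used, for example, by Katz and Rogers \cite{kr} for semialgebraic sets. To our knowledge, Lemma \ref{Thin} and the connection between extension of lines and avoidance of saddle points are new.

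\begin{thebibliography}{99}
\bibitem{alberti} G. Alberti, \emph{A Lusin type theorem for gradients}, J. Funct. Anal. 100 (1991), 110--118.
\bibitem{cordoba} A. C\'ordoba, \emph{The Kakeya maximal function and the spherical summation multipliers}, Amer. J. Math. 99 (1977), 1--22.
\bibitem{dd} D. Davis and D. Drusvyatskiy, \emph{Proximal methods avoid active strict saddles of weakly convex functions}, Found. Comput. Math. 22 (2022), 561--606.
\bibitem{federer} H. Federer, \emph{Geometric measure theory}, Springer, 1969.
\bibitem{hps} M. Hirsch, C. Pugh and M. Shub, \emph{Invariant manifolds}, Lecture Notes in Math. 583, Springer, 1977.
\bibitem{kr} N. H. Katz and K. M. Rogers, \emph{On the polynomial Wolff axioms}, Geom. Funct. Anal. 28 (2018), 1706--1716.
\bibitem{keleti} T. Keleti, \emph{Are lines much bigger than line segments?}, arXiv:1409.5992.
\bibitem{km} T. Keleti and A. M\'ath\'e, \emph{Equivalences between different forms of the Kakeya conjecture and duality of Hausdorff and packing dimensions for additive complements}, arXiv:2203.15731.
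\bibitem{lee} J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht, \emph{Gradient descent only converges to minimizers}, COLT 2016.
\bibitem{mb1} A.-A. Mu\c{s}at and N. Boumal, \emph{Gradient descent avoids strict saddles with a simple line-search method too}, arXiv:2507.13804.
\bibitem{mb2} A.-A. Mu\c{s}at and N. Boumal, \emph{A non-autonomous center-stable set theorem for saddle avoidance in optimization}, arXiv:2603.02782.
\bibitem{openai} OpenAI, \emph{Every four-dimensional Kakeya set has full Hausdorff dimension}, preprint, 2026, github.com/openai/math.
\bibitem{panageas} I. Panageas and G. Piliouras, \emph{Gradient descent only converges to minimizers: non-isolated critical points and invariant regions}, arXiv:1605.00405.
\bibitem{sard} A. Sard, \emph{The measure of the critical values of differentiable maps}, Bull. Amer. Math. Soc. 48 (1942), 883--890.
\bibitem{truong} T. T. Truong, \emph{Convergence to minima for the continuous version of Backtracking Gradient Descent}, arXiv:1911.04221.
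\bibitem{truong2} T. T. Truong, \emph{Backtracking Gradient Descent allowing unbounded learning rates}, arXiv:2001.02005.
\bibitem{tn} T. T. Truong and T. H. Nguyen, \emph{Backtracking gradient descent method for general $C^1$ functions, with applications to Deep Learning}, arXiv:1808.05160.
\bibitem{wz} H. Wang and J. Zahl, \emph{Volume estimates for unions of convex sets, and the Kakeya set conjecture in three dimensions}, arXiv:2502.17655.
\bibitem{whitney} H. Whitney, \emph{Analytic extensions of differentiable functions defined in closed sets}, Trans. Amer. Math. Soc. 36 (1934), 63--89.
\end{thebibliography}

\end{document}
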